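\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{sectsty}
\sectionfont{\centering\Large}
\subsectionfont{\large}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\lead}[1]{\par\smallskip\noindent--- \textit{#1}:}

\title{\large\bf HOW MUCH ROBUSTNESS CAN A\\ PARETIAN PLANNER AFFORD?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The revealed unambiguous Pareto principles limit how strongly a social planner may fear misspecification. We study this limit for an entropic planner with bounded utility, $m$ states, and individual beliefs of full support. With one reference model, the limit is the inradius of the admissible beliefs in Hilbert's projective metric. For $m$ expected-utility individuals with linearly independent beliefs, it is given by a Perron root. It is then attained at a unique linear pool, which weights everyone positively and commutes with Bayesian updating on positive likelihoods. Two further results concern societies whose Hilbert diameter is at most $\delta\le1$. A set of reference models can raise the limit by a factor of order $\sqrt m$, and by no more. The highest limit available with $n\ge4m$ expected-utility individuals has order $\delta\min\{1,\sqrt{\log(2n/m)/m}\}$, so a fixed degree of robustness requires a society exponentially large in $m$.

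\noindent\textit{Keywords}: belief aggregation, misspecification, Pareto dominance, Hilbert metric, discrepancy
\end{abstract}

{\footnotesize\textit{All models are wrong but some are useful.}\hfill-- Box (1979)}

\section{Introduction}

A regulator who distrusts her advisors' models may still wish to follow their advice when it is unanimous. These two aims compete. Take the AI regulator of Mudekereza (2025), and let two advisors put the probability of a catastrophe at 5\% and 25\%. Suppose she adopts the 25\% figure and then guards against its being wrong. She will evaluate a risky deployment at a probability above 25\%, and so will reject some deployments that both advisors endorse. If she adopts the 5\% figure, she makes the same mistake with policies that pay off in a catastrophe. To have room for doubt, she must start strictly between her advisors.

Mudekereza (2025) combines the Pareto principles of Danan et al.\ (2016) with the misspecification-averse criterion of Cerreia-Vioglio et al.\ (2022), and asks which \emph{structured models} the planner should select. Each of three desiderata leads to the belief of a single individual. The intensity of the planner's concern is a free parameter in that analysis. However, the Pareto principles constrain all the priors that her behavior reveals, and these spread out as her concern grows. We therefore ask: \emph{how much concern for misspecification is compatible with Pareto dominance, and which structured models permit the most?}

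Let there be $m$ states, and let all individual beliefs have full support. We measure an entropic planner's \emph{robustness} by the range of her utility divided by her penalty parameter. The answer has three parts.

\begin{itemize}
\item \emph{One structured model.} The most robust planner uses the center of a largest Hilbert ball inside the admissible set of beliefs (Theorem \ref{t:single}). For $m$ subjective expected utility (SEU) individuals with linearly independent beliefs, we find every Paretian choice in closed form. As robustness rises, the permitted pooling weights shrink to the Perron vector of an explicit positive matrix (Theorem \ref{t:perron}).

\item \emph{A set of structured models.} Adding models makes the planner more cautious, so one might expect it to make Pareto dominance harder to satisfy. It can make it much easier. When the admissible set has Hilbert diameter at most one, the largest possible gain in robustness is a factor of order $\sqrt m$ (Theorem \ref{t:sets}).

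\item \emph{The size of society.} Among societies of $n\ge4m$ SEU individuals with Hilbert diameter at most $\delta\le1$, the greatest robustness has order $\delta\min\{1,\sqrt{\log(2n/m)/m}\}$ (Theorem \ref{t:size}). Individuals whose beliefs are entropy balls with overlapping interiors can instead support a level that does not depend on $m$ (Proposition \ref{p:balls}).
\end{itemize}

These results change how the tension between robustness and aggregation should be read. With full-support beliefs and a smooth penalty, a Paretian planner cannot use a structured model on the boundary of the admissible set (Proposition \ref{p:int}). In a society of SEU individuals, each of her structured models must then be a mixture that weights everyone positively.

\lead{Related Work} The closest paper is Mudekereza (2025), with which we compare our results after Proposition \ref{p:int}. Dong-Xuan (2024) aggregates experts who themselves fear misspecification, so that the planner can inherit their concern. Ghirardato and Siniscalchi (2012) recover revealed priors from derivatives of the criterion, and Cerreia-Vioglio et al.\ (2015) describe them for variational preferences. Theorem \ref{t:priors} is an instance of that method and serves as our starting point. Echenique and Pourbabaee (2024) study Pareto improvements and sets of priors when states are numerous, in the setting of risk sharing.

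Our tools come from several fields. Hilbert balls are density-ratio classes (DeRobertis and Hartigan, 1981), whose invariance under updating is known (Wasserman, 1992). Their dual description is the gain--loss ratio of Bernardo and Ledoit (2000), and optimizing the center is a growth problem of the kind solved by von Neumann (1945). Theorem \ref{t:size} rests on the discrepancy bound of Spencer (1985) and Gluskin (1989), and on polytopes of the kind studied by Litvak et al.\ (2005). We know of no earlier determination of the Paretian limit on robustness, and of no precedent for Theorem \ref{t:sets}.

\lead{Organization} Section \ref{s:frame} sets up the model. Sections \ref{s:one}--\ref{s:size} contain the three parts above. Section \ref{s:app} gives two applications and Section \ref{s:disc} concludes. All proofs are in the Appendix.

\section{Framework}\label{s:frame}

\subsection{Preliminaries}

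The state space $S$ has $m\ge2$ elements, and $\Delta$ is the set of probabilities on $S$. Interiors of sets of beliefs are taken in the affine hull of $\Delta$. Acts map $S$ to a convex set $X$ of outcomes. Products, absolute values and inequalities of vectors are statewise, and $B=[-1,1]^S$. The \emph{Hilbert distance} between full-support beliefs is
\[
d(p,q)=\max_{s}\log\frac{p(s)}{q(s)}-\min_{s}\log\frac{p(s)}{q(s)}.
\]
It is the largest disagreement between $p$ and $q$ about the log-odds of two states.

\subsection{Preferences}

\subsubsection{Social Planner}

The planner has a nonconstant affine utility $u_0$ and a nonempty compact set $Q\subseteq\Delta$ of structured models. Her criterion is
\begin{equation}\label{e:var}
V(f)=\min_{p\in\Delta}\Big\{\E_p[u_0(f)]+\min_{q\in Q}c(p,q)\Big\}.
\end{equation}
The penalty $c$ is nonnegative, lower semicontinuous, convex in $p$, and zero exactly when $p=q$. Except in Proposition \ref{p:int}, our results concern the \emph{entropic} case $c=\lambda R$, where $R$ is relative entropy and $0<\lambda<\infty$. Then
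\begin{equation}\label{e:ent}
V(f)=-\lambda\log\max_{q\in Q}\E_q\big[e^{-u_0(f)/\lambda}\big].
\end{equation}
A singleton $Q$ gives the multiplier criterion of Hansen and Sargent (2001).

Let the interval $u_0(X)$ have finite length $M$. The planner's \emph{robustness} is $\tau=M/\lambda$, which is free of the units of utility. We also write
\[
\kappa=\tanh(\tau/2),\qquad\text{so that}\qquad e^\tau=\frac{1+\kappa}{1-\kappa}.
\]
The value $\tau=0$ stands for the maxmin limit $\lambda=\infty$.

The planner \emph{unambiguously prefers} $f$ to $g$ if $V(\zeta f+(1-\zeta)h)\ge V(\zeta g+(1-\zeta)h)$ for all acts $h$ and all $\zeta\in(0,1]$. There is a unique closed convex set $P_0\subseteq\Delta$ such that this holds exactly when $\E_p[u_0(f)]\ge\E_p[u_0(g)]$ for all $p\in P_0$ (Cerreia-Vioglio et al., 2011). Its elements are her \emph{revealed priors}.

\subsubsection{Individuals}

Individual $i=1,\dots,n$ likewise has a utility $u_i$ and a closed convex set $P_i$ of revealed priors. She is SEU if $P_i=\{p_i\}$. Throughout, \emph{every belief in every $P_i$ has full support}.

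\subsection{Pareto Principle}

Mudekereza (2025, Observations 2 and 4) uses two principles of Danan et al.\ (2016). Each asks the planner's unambiguous preference to respect unanimous unambiguous preferences. Under a suitable condition on tastes, each is equivalent to $u_0=\sum_i\beta_iu_i+\gamma$ with nonzero $\beta\ge0$, together with $P_0\subseteq C$, where
\[
C=\co\Big(\bigcup_{i}P_i\Big)\qquad\text{or}\qquad C=\bigcap_{i:\,\beta_i>0}P_i.
\]
The first set belongs to the principle restricted to common-taste acts, under c-minimal agreement. The second belongs to the unrestricted principle, under c-diversity. We fix a utilitarian $u_0$ and a nonempty \emph{admissible set} $C$ of either kind. For SEU individuals we always take $C=\co\{p_1,\dots,p_n\}$.

\begin{definition}
The planner is \emph{Paretian} if $P_0\subseteq C$. Let $\tau_*$ be the supremum of $\tau$ over Paretian entropic planners $(Q,\tau)$. Let $\tau_1$ be the supremum over those with a singleton $Q$, and put $\kappa_1=\tanh(\tau_1/2)$.
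\end{definition}

Write $\delta(C)$ for the Hilbert diameter of $C$. The cone of \emph{acceptable bets} is
\[
C^*=\{\varphi\in\R^S:\E_p[\varphi]\ge0\text{ for all }p\in C\}.
\]
By separation, a belief lies in $C$ if and only if it gives every acceptable bet a nonnegative mean.

\section{Part I: Robustness and Aggregation}\label{s:one}

\subsection{Structured Models Must Be Interior}

Call $c$ \emph{smooth} if $c(p,q)=o(\|p-q\|)$ as $p\to q$, for every full-support $q$. This covers any finite positive multiple of relative entropy, or of a $\phi$-divergence with $\phi$ differentiable at one.

\begin{proposition}\label{p:int}
If a planner with criterion \eqref{e:var} and a smooth penalty is Paretian, then $Q\subseteq\operatorname{int}C$. With SEU individuals, it follows that $n\ge m$ and that every $q\in Q$ is a mixture of $p_1,\dots,p_n$ with strictly positive weights.
\end{proposition}

The proofs of Propositions 1 and 3 in Mudekereza (2025) place $Q$ at an extreme point of $C$ and in its relative boundary, respectively. Proposition 2 there takes $Q=C$. With full-support beliefs and a smooth penalty, none of these planners is Paretian. In that case the hypotheses of the first and third propositions cannot all be met. The ``neutral'' Pareto principle introduced later in that paper restricts only $Q$, and our results do not concern it.

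\subsection{Revealed Priors}

For $\sigma\in B$, define
\[
Q(\sigma)=\operatorname*{arg\,max}_{q\in Q}\E_q[\sigma],\qquad
q^{\kappa\sigma}=\frac{q\,(\one+\kappa\sigma)}{1+\kappa\E_q[\sigma]}.
\]

\begin{theorem}\label{t:priors}
The revealed priors of the entropic planner $(Q,\tau)$ are
\[
P_0=\co\{q^{\kappa\sigma}:\sigma\in B,\ q\in Q(\sigma)\}.
\]
Hence she is Paretian if and only if
\begin{equation}\label{e:P}
\E_q[\varphi(\one+\kappa\sigma)]\ge0\qquad\text{for all }\varphi\in C^*,\ \sigma\in B,\ q\in Q(\sigma).
\end{equation}
\end{theorem}

Taking $\sigma=0$ gives $Q\subseteq P_0$. For a nonconstant $\sigma\in\{-1,1\}^S$ and a full-support $q$ we have $d(q,q^{\kappa\sigma})=\tau$. Thus
\begin{equation}\label{e:trivial}
\tau_1\le\tau_*\le\delta(C).
\end{equation}
This explains why we take utility to be bounded. If $M=\infty$, the second half of the proof applies to arbitrarily long intervals of utility, and no finite $\lambda$ is Paretian.

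\subsection{The Most Robust Social Belief}

\begin{theorem}\label{t:single}
Let $C$ be any admissible set.
\begin{enumerate}
\item[(i)] For $q\in C$, the planner $(\{q\},\tau)$ is Paretian if and only if $\{p:d(p,q)\le\tau\}\subseteq C$. Equivalently,
\begin{equation}\label{e:gl}
\E_q[\varphi]\ge\kappa\,\E_q|\varphi|\qquad\text{for all }\varphi\in C^*.
\end{equation}
Thus $\tau_1$ is the Hilbert inradius of $C$, and it is attained.
\item[(ii)] $\kappa_1$ is the least $\kappa\ge0$ for which there are $\varphi_1,\dots,\varphi_m\in C^*$, not all zero, with
\begin{equation}\label{e:cert}
\sum_{j}\varphi_j\le\kappa\sum_{j}|\varphi_j|.
\end{equation}
\item[(iii)] If all beliefs in $C$ are updated on a common strictly positive likelihood, then $\tau_1$ is unchanged. The beliefs that attain it are the updates of those that attained it before.
\end{enumerate}
\end{theorem}

Proposition \ref{p:int} shows that a society of SEU individuals needs at least $m$ members. We can solve the problem completely when it has exactly $m$. Let $\Pi$ be the matrix with columns $p_1,\dots,p_m$, suppose it is invertible, and define
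\[
A=|\Pi^{-1}|\,\Pi,
\]
with absolute values taken entrywise. All entries of $A$ are positive. Let $\rho$ be its spectral radius and $\mu^*$ its positive eigenvector, normalized to sum to one.

\begin{theorem}[Perron Pool]\label{t:perron}
Consider $m$ SEU individuals with linearly independent beliefs. For a probability vector $\mu$, the planner $(\{\sum_i\mu_ip_i\},\tau)$ is Paretian if and only if $\mu\ge\kappa A\mu$. Consequently
\[
\tau_1=\log\frac{\rho+1}{\rho-1}.
\]
For $\tau<\tau_1$, the Paretian weights are the probability vectors of the form $(I-\kappa A)^{-1}y$ with $y\ge0$. For $\tau=\tau_1$, the only Paretian weight vector is $\mu^*$.
\end{theorem}

\lead{Interpretation} Row $i$ of $\Pi^{-1}$ is the bet that $i$ values at one and everyone else values at zero. The entry $A_{ij}$ is the absolute payoff that $j$ expects from this bet. If that payoff is large, a small distortion of beliefs can make the bet look bad, and the planner must compensate by giving $i$ more weight. The extreme weight vector that replaces a dictatorship of $j$ is column $j$ of $I+\kappa A+\kappa^2A^2+\cdots$, normalized. This is a centrality index in the sense of Katz (1953). All $m$ such vectors converge to $\mu^*$ as $\tau\uparrow\tau_1$.

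The number $\rho$ is the infimum of the sup-norm condition number of $\Pi$ over row and column scalings (Bauer, 1963). A multiplier planner can therefore be robust only to the extent that individual beliefs are far from linearly dependent.

By Theorem \ref{t:single}(iii), the pool $\sum_i\mu_i^*p_i$ commutes with Bayesian updating on positive likelihoods. Among linear pools with fixed weights, only dictatorships do so (Genest, 1984). The Perron pool escapes this conclusion because its weights depend on the current beliefs.

\section{Part II: Robustness and Ambiguity}\label{s:sets}

In Theorem \ref{t:priors}, the distortion $\sigma$ is applied only to the models in $Q(\sigma)$. So $P_0$ need not contain a Hilbert ball of radius $\tau$, and a set of structured models may outperform every singleton.

\begin{theorem}\label{t:sets}
\leavevmode
\begin{enumerate}
\item[(i)] For every admissible set, $e^{\tau_*}-1\le m\,(e^{\tau_1}-1)$.
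\item[(ii)] For every admissible set,
\[
\tanh(\tau_*/2)\le e^{\delta(C)}\sqrt{8m}\,\tanh(\tau_1/2).
\]
In particular, $\tau_*\le9\sqrt m\,\tau_1$ whenever $\delta(C)\le1$.
\item[(iii)] For every $m\ge4$ and $\delta>0$, there are $m$ SEU individuals with linearly independent beliefs such that $\delta(C)\le\delta$ and $\tau_*\ge\sqrt m\,\tau_1/30>0$.
\end{enumerate}
\end{theorem}

\lead{Interpretation} By \eqref{e:gl}, a single model must keep a safety margin on every acceptable bet at once, although no one distortion uses up all these margins. A planner with many models changes her worst-case model as her exposure changes. The construction in (iii) arranges that the model selected by a distortion has its margin on the bets that this distortion threatens. Ambiguity thus lets the planner move a limited margin to where it is needed. Shrinking $Q$ weakly raises the value of every act, which is why singletons prevail in Mudekereza (2025, Proposition 1). Part (iii) shows that shrinking $Q$ can also destroy Pareto dominance.

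\section{Part III: Robustness and the Size of Society}\label{s:size}

\subsection{SEU Individuals}

We now fix the extent of disagreement and ask how many individuals are needed. Put
\[
\omega(n,m)=\min\bigg\{1,\sqrt{\frac{\log(2n/m)}{m}}\bigg\}.
\]

\begin{theorem}\label{t:size}
There is an absolute constant $K$ such that the following hold for all $m\ge2$ and $0<\delta\le1$.
\begin{enumerate}
\item[(i)] Every society of $n\ge m$ SEU individuals with $\delta(C)\le\delta$ has $\tau_*\le K\delta\,\omega(n,m)$.
\item[(ii)] If $n\ge4m$, some society of $n$ SEU individuals with $\delta(C)\le\delta$ has $\tau_1\ge\delta\,\omega(n,m)/K$.
\end{enumerate}
\end{theorem}

In such societies, robustness $\tau\ge\varepsilon\delta$ with $\varepsilon>0$ requires $n\ge\frac m2\exp(\varepsilon^2m/K^2)$, however $Q$ is chosen. The reason is that a smaller society nearly agrees on the value of some risky bet. A robust planner demands a premium on that bet which no individual demands.

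\subsection{Individuals with Entropy Balls}

The picture changes when individuals doubt their own models. Let $P_i=\{p:R(p_i\|p)\le\eta_i\}$ and $C=\bigcap_iP_i$, where $i$ ranges over those with $\beta_i>0$. Let $r^*=\min_q\max_iR(p_i\|q)$. The minimizer is the Chernoff point of the reference models.

\begin{proposition}\label{p:balls}
The planner $(\{q\},\tau)$ is Paretian whenever
\[
0\le\tau\le\sqrt8\,\min_i\Big(\sqrt{\eta_i}-\sqrt{R(p_i\|q)}\Big).
\]
With a common radius $\eta\ge r^*$, it follows that $\tau_1\ge\sqrt8\,(\sqrt\eta-\sqrt{r^*})$. The constant $\sqrt8$ cannot be increased, and $\tau_*=0$ if $\eta=r^*$.
\end{proposition}

The possibility result of Mudekereza (2025, Corollary 1) is stated at $\eta=r^*$, where no robustness is available. Any larger radius makes room for a multiplier planner at the Chernoff point, with a guarantee that does not involve the number of states.

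\section{Applications}\label{s:app}

\subsection{AI Regulation}

Return to the two advisors, whose odds of catastrophe are $1/19$ and $1/3$. With two states, Theorem \ref{t:priors} says that $P_0$ extends the log-odds range of $Q$ by $\tau$ at each end. Hence
\[
\tau_*=\tau_1=\tfrac12\log(19/3)\approx0.92.
\]
The most robust Paretian regulator uses the probability $1/(1+\sqrt{57})\approx11.7\%$. This gives the optimist a weight of about two thirds. If $\lambda<M/\tau_1\approx1.08M$, she violates the Pareto principle whatever structured models she selects.

\subsection{A Panel of Specialists}

Let advisor $i$ overweight state $i$, with $p_i=(1-\varepsilon)\one/m+\varepsilon e_i$, where $e_i$ is a unit vector and $0<\varepsilon<1$. Then $\Pi^{-1}=\varepsilon^{-1}\big(I-(1-\varepsilon)\one\one^{\top}/m\big)$, so $A$ has constant row sums. Theorem \ref{t:perron} gives equal weights and
\[
\kappa_1=\frac{\varepsilon m}{m+(1-\varepsilon)(m-2)}\longrightarrow\frac{\varepsilon}{2-\varepsilon}\qquad\text{as }m\to\infty.
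\]
Here $m$ advisors sustain a fixed degree of robustness, but $\delta(C)$ grows like $2\log m$. So the exponential requirement in Theorem \ref{t:size} does depend on disagreement being bounded.

\section{Discussion and Conclusion}\label{s:disc}

\subsection{Connections to the Literature}

A planner can avoid our bounds by restricting the minimization in \eqref{e:var} to $p\in C$, with $Q\subseteq C$. She is then Paretian for every $\lambda$. With one reference model, this is a constrained multiplier criterion of the kind axiomatized by Andrews et al.\ (2026). Such a planner gives no weight to models outside $C$. Our results apply when the planner's penalty allows that even the pooled opinions of society may be wrong.

\subsection{Conclusion}

With full-support beliefs, Pareto dominance puts a finite limit on entropic robustness. In a society of SEU individuals, any positive robustness forces the planner to mix their beliefs. One question remains open. Theorem \ref{t:sets} identifies the order of the gain from ambiguity only for bounded Hilbert diameter. Without that restriction, we have shown only that the largest ratio $\tau_*/\tau_1$ lies between $\sqrt m/30$ and $m$.

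\section*{Appendix: Proofs for the Main Text}

\subsection*{Proof of Proposition \ref{p:int}}

\begin{proof}
Given an act $f$, choose an outcome $x$ with $u_0(x)=\min_{p\in C}\E_p[u_0(f)]$. Since $P_0\subseteq C$, the act $f$ is unambiguously preferred to $x$. So for every $q\in Q$,
\[
\min_{p\in C}\E_p[u_0(f)]\le V(f)\le\E_q[u_0(f)].
\]
Every vector in $\R^S$ is a positive affine transform of some $u_0(f)$. Thus $q\in C$ by separation, and $q$ has full support.

Suppose $u_0(f)$ is nonconstant. Starting from $q$, move mass $\varepsilon$ from a best state to a worst state. This lowers expected utility by a positive multiple of $\varepsilon$, at a penalty of $o(\varepsilon)$. The second inequality above is therefore strict. Hence $\E_q[\varphi]>\min_{p\in C}\E_p[\varphi]$ for every nonconstant $\varphi$, which means $q\in\operatorname{int}C$.

Finally, $\co\{p_1,\dots,p_n\}$ has an interior point only if $n\ge m$. Every interior point lies strictly between $\frac1n\sum_ip_i$ and some point of $C$, or equals the former. It is thus a mixture with strictly positive weights.
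\end{proof}

\subsection*{Proof of Theorem \ref{t:priors}}

\begin{proof}
For $\tau=0$, the statement is the standard identity $P_0=\co Q$ for maxmin preferences. Let $\tau>0$, and normalize the interior of $u_0(X)$ to $(0,M)$. By \eqref{e:ent}, $V(f)=J(u_0(f))$, where
\[
J=\min_{q\in Q}J_q,\qquad J_q(a)=-\lambda\log\E_q[e^{-a/\lambda}].
\]
Each $J_q$ is smooth and concave on $\R^S$. The equation $e^{-a/\lambda}=(\one+\kappa\sigma)/(1+\kappa)$ defines a homeomorphism between $a\in[0,M]^S$ and $\sigma\in B$. Under it, the minimizing models are $Q(\sigma)$, and $\nabla J_q(a)=q^{\kappa\sigma}$. By Danskin's theorem, the superdifferential of $J$ is
\[
\partial J(a)=\co\{q^{\kappa\sigma}:q\in Q(\sigma)\}.
\]
Let $P$ be the convex hull in the statement. It is compact, because the set of pairs $(\sigma,q)$ with $q\in Q(\sigma)$ is compact. Fix acts $f,g$ and put $\varphi=u_0(f)-u_0(g)$.

Suppose $\E_p[\varphi]\ge0$ for all $p\in P$. Let $a=u_0(\zeta f+(1-\zeta)h)$ and pick $p\in\partial J(a)\subseteq P$. Then
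\[
J(a-\zeta\varphi)\le J(a)-\zeta\E_p[\varphi]\le J(a),
\]
so $f$ is unambiguously preferred to $g$.

Conversely, suppose $f$ is unambiguously preferred to $g$. For all $a\in(0,M)^S$ and $\zeta\in(0,1]$,
\[
J\big(a+\zeta(u_0(f)-a)\big)\ge J\big(a+\zeta(u_0(g)-a)\big).
\]
Letting $\zeta\downarrow0$ gives $\langle\nabla J(a),\varphi\rangle\ge0$ at each such $a$ where $J$ is differentiable. The superdifferential of a finite concave function is the closed convex hull of the limits of nearby gradients (Rockafellar, 1970, Theorem 25.6). Hence $\langle q^{\kappa\sigma},\varphi\rangle\ge0$ for all $\sigma\in(-1,1)^S$ and $q\in Q(\sigma)$. Since $Q(t\sigma)=Q(\sigma)$ for $t>0$, letting $t\uparrow1$ extends this to all $\sigma\in B$.

Thus $P$ represents the unambiguous preference, and $P=P_0$. Condition \eqref{e:P} says that each generator of $P$ lies in $C$.
\end{proof}

\subsection*{Proof of Theorem \ref{t:single}}

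\begin{proof}
(i) If $Q=\{q\}$, then $Q(\sigma)=\{q\}$ for all $\sigma$. The set $\{q^{\kappa\sigma}:\sigma\in B\}$ is the Hilbert ball of radius $\tau$ about $q$. It is the intersection of $\Delta$ with a convex cone, so it is convex and equals $P_0$. Minimizing over $\sigma$ in \eqref{e:P} gives \eqref{e:gl}. The latter is a closed condition on $(q,\kappa)$, so compactness of $C$ and \eqref{e:trivial} show that $\tau_1$ is attained.

(ii) Suppose \eqref{e:cert} holds, and put $g=\sum_j|\varphi_j|$. For $q$ attaining $\tau_1$,
\[
\kappa_1\E_q[g]\le\sum_j\E_q[\varphi_j]\le\kappa\E_q[g].
\]
Since $\E_q[g]>0$, we get $\kappa\ge\kappa_1$.

Now take $\kappa\in(\kappa_1,1)$. Consider the compact convex sets
\[
\{q\in\Delta:\E_q[\varphi-\kappa|\varphi|]\ge0\},\qquad\varphi\in C^*.
\]
A common point would lie in $C$ and satisfy \eqref{e:gl}, so there is none. As $\Delta$ has dimension $m-1$, Helly's theorem yields $\varphi_1,\dots,\varphi_m$ whose sets have no common point. By the minimax theorem, some convex combination of the vectors $\varphi_j-\kappa|\varphi_j|$ is negative in every state. Absorb the weights into the $\varphi_j$, and rescale so that $\sum_j\|\varphi_j\|_1=1$. This gives \eqref{e:cert} at $\kappa$. A convergent subsequence as $\kappa\downarrow\kappa_1$ gives it at $\kappa_1$.

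(iii) For a likelihood $\ell>0$, the map $p\mapsto p\ell/\E_p[\ell]$ is a bijection of the full-support beliefs. It preserves $d$ and maps segments onto segments. It therefore maps the Hilbert balls inside $C$ onto those inside the updated set, preserving radii and mapping centers to centers.
\end{proof}

\subsection*{Proof of Theorem \ref{t:perron}}

\begin{proof}
Let $b_i$ be row $i$ of $\Pi^{-1}$. Every $\varphi$ equals $\sum_i\E_{p_i}[\varphi]\,b_i$, so $b_1,\dots,b_m$ generate $C^*$. The map $\varphi\mapsto\E_q[\varphi]-\kappa\E_q|\varphi|$ is superadditive and positively homogeneous. It thus suffices to check \eqref{e:gl} on the $b_i$. For $q=\Pi\mu$ we have $\E_q[b_i]=\mu_i$ and $\E_q|b_i|=(A\mu)_i$. So \eqref{e:gl} becomes $\mu\ge\kappa A\mu$.

By the Perron--Frobenius theorem, $A$ has a strictly positive left eigenvector $\nu$ for $\rho$. If $\mu\ge\kappa A\mu$, then
\[
0\le\langle\nu,\mu-\kappa A\mu\rangle=(1-\kappa\rho)\langle\nu,\mu\rangle.
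\]
Hence $\kappa\le1/\rho$. Equality forces $A\mu=\rho\mu$, that is, $\mu=\mu^*$. Conversely, $\mu^*$ satisfies the inequality at $\kappa=1/\rho$. Note that $\rho>1$, because $A\ge\Pi^{-1}\Pi=I$ and the off-diagonal entries of $A$ are positive. Thus $\kappa_1=1/\rho$, which is the stated formula.

If $\kappa<1/\rho$, then $(I-\kappa A)^{-1}=\sum_{t\ge0}\kappa^tA^t$ exists and is nonnegative. Setting $y=\mu-\kappa A\mu$ gives the remaining claim.
\end{proof}

\subsection*{Proof of Theorem \ref{t:sets}}

\begin{proof}[Proof of (i)]
Let $(Q,\tau)$ be Paretian and put $T=e^\tau-1$. For each state $s$, let $q_s$ maximize $q(s)$ over $Q$. Then $q_s\in Q(\sigma)$ for every $\sigma\in B$ that equals $-1$ outside $s$. By Theorem \ref{t:priors}, the convex cone generated by $C$ contains $q_s+t_sq_s(s)e_s$ for all $t_s\in[0,T]$.

Let $\bar q=\frac1m\sum_sq_s$, and note that $\bar q(s)\le q_s(s)$. Averaging over $s$ shows that the cone contains $\bar qw$ for every $w\in[1,1+T/m]^S$. So $C$ contains the Hilbert ball of radius $\log(1+T/m)$ about $\bar q$.
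\end{proof}

\begin{proof}[Proof of (ii)]
Let $(Q,\tau)$ be Paretian. Take $\varphi_1,\dots,\varphi_m$ satisfying \eqref{e:cert} at $\kappa_1$, put $g=\sum_j|\varphi_j|$, and fix $\bar q\in C$. For independent uniform signs $\varepsilon_j$, the bet
\[
\psi=\sum_j(1+\varepsilon_j)\varphi_j
\]
is acceptable. Khintchine's inequality states that $\E_\varepsilon|\sum_j\varepsilon_ja_j|\ge\|a\|_2/\sqrt2$ (Szarek, 1976). Adding a constant to a symmetric random variable cannot lower its mean absolute value. So in every state,
\[
\E_\varepsilon|\psi(s)|\ge\frac1{\sqrt2}\Big(\sum_j\varphi_j(s)^2\Big)^{1/2}\ge\frac{g(s)}{\sqrt{2m}}.
\]
Fix signs for which $\E_{\bar q}|\psi|\ge\E_{\bar q}[g]/\sqrt{2m}$. Take $\sigma=-\sgn\psi$ and $q\in Q(\sigma)$. Since $q\in C$, each $\E_q[\varphi_j]$ is nonnegative. Then \eqref{e:P} and \eqref{e:cert} give
\[
\kappa\,\E_q|\psi|\le\E_q[\psi]\le2\sum_j\E_q[\varphi_j]\le2\kappa_1\E_q[g].
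\]
By the definition of $d$,
\[
\frac{\E_q[g]}{\E_q|\psi|}\le e^{d(q,\bar q)}\frac{\E_{\bar q}[g]}{\E_{\bar q}|\psi|}\le e^{\delta(C)}\sqrt{2m}.
\]
Hence $\kappa\le e^{\delta(C)}\sqrt{8m}\,\kappa_1$. If $\delta(C)\le1$, then $\tau_*\le1$ by \eqref{e:trivial}, so $\tanh(\tau_*/2)\ge0.46\,\tau_*$. Together with $\kappa_1\le\tau_1/2$, this yields the constant $9$.
\end{proof}

\noindent--- \textit{Overview of (iii)}: We choose $k\asymp m$ bets. A suitable distortion lowers any one of them by order $\sqrt k$, but each distortion moves them by only $O(1)$ on average. We then spread $Q$ widely in the directions orthogonal to these bets. The model selected by a distortion then identifies it well enough to offset its effect on every bet.

\begin{proof}[Proof of (iii)]
\emph{Step 1: The bets.} Let $k$ be the largest power of two with $4k\le m$, so $k>m/8$. Let $h_1,\dots,h_k\in\{-1,1\}^k$ be the rows of a Hadamard matrix. With $e_j$ now a unit vector in $\R^k$, put
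\[
\varphi_j=\big(e_j,\ -e_j,\ h_j/\sqrt k,\ -h_j/\sqrt k,\ 0\big)\in\R^m.
\]
These vectors are orthogonal to each other and to $\one$. They satisfy $\|\varphi_j\|_2=2$ and $\|\varphi_j\|_1=2+2\sqrt k$. For $y\in B$, Bessel's inequality on the first $4k$ coordinates gives $\sum_j\langle\varphi_j,y\rangle^2\le16k$. Hence
\begin{equation}\label{e:avg}
\sum_j|\langle\varphi_j,y\rangle|\le4k\qquad\text{for all }y\in B.
\end{equation}
Let $U=\operatorname{span}\{\one,\varphi_1,\dots,\varphi_k\}$. If $z=a_0\one+\sum_ja_j\varphi_j$, then $z(j)-z(k+j)=2a_j$ and $\langle\varphi_j,z\rangle=4a_j$. Therefore
\begin{equation}\label{e:sec}
z\in U,\ \|z\|_\infty\le2\quad\Longrightarrow\quad|\langle\varphi_j,z\rangle|\le8\ \text{ for all }j.
\end{equation}

\emph{Step 2: The structured models.} Let $\pi$ be the orthogonal projection onto $W=U^\perp$, which has dimension $l=m-k-1\ge2$. The set $\pi(B)$ is a convex body in $W$ with $0$ in its interior. Let $Y$ be the compact set of those $y\in B$ for which $\pi y$ lies on the boundary of $\pi(B)$. As $y$ ranges over $Y$, the vector $\pi y/\|\pi y\|_2$ covers the unit sphere of $W$. For $L>0$, define
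\[
x_L(y)=L\,\frac{\pi y}{\|\pi y\|_2}+\frac14\sum_j|\langle\varphi_j,y\rangle|\,\varphi_j.
\]
Then $x_L(y)\perp\one$ and $\langle\varphi_j,x_L(y)\rangle=|\langle\varphi_j,y\rangle|$. Call $(\sigma,y)\in B\times Y$ \emph{$L$-active} if $y$ maximizes $\langle x_L(\cdot),\sigma\rangle$ over $Y$. We claim that, for large $L$, every $L$-active pair satisfies
\begin{equation}\label{e:active}
\langle\varphi_j,x_L(y)+\sigma\rangle\ge-9\qquad\text{for all }j.
\end{equation}

Suppose not. Along some sequence $L\to\infty$, there are active pairs that violate \eqref{e:active} for one fixed $j$ and converge to some $(\sigma,y)\in B\times Y$. In the limit,
\[
|\langle\varphi_j,y\rangle|+\langle\varphi_j,\sigma\rangle\le-9.
\]
Dividing the optimality condition by $L$ shows that $\pi y/\|\pi y\|_2$ maximizes $\langle\cdot,\pi\sigma\rangle$ over the unit sphere of $W$. So $\pi\sigma=t\,\pi y$ for some $t\ge0$. Moreover $t\le1$, because $\pi\sigma\in\pi(B)$ and $\pi y$ is a boundary point. Thus \eqref{e:sec} applies to $z=\sigma-ty$, and
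\[
|\langle\varphi_j,y\rangle|+\langle\varphi_j,\sigma\rangle
=|\langle\varphi_j,y\rangle|+t\langle\varphi_j,y\rangle+\langle\varphi_j,z\rangle\ge-8.
\]
This contradiction proves the claim. Fix such an $L$.

\emph{Step 3: The society.} Write $\bar\sigma=\langle\sigma,\one\rangle/m$, and let
\[
Z=\{x_L(y)+\sigma-\bar\sigma\one:(\sigma,y)\text{ is $L$-active}\}\subseteq\one^\perp.
\]
Choose a basis $w_1,\dots,w_l$ of $W$. Since $Z$ is bounded, there is $D$ with $|\langle w_i,z\rangle|\le D-1$ for all $i$ and all $z\in Z$. Let $\Sigma$ consist of the $x\in\one^\perp$ such that
\begin{gather*}
\langle\varphi_j,x\rangle\ge-10\quad(j\le k),\qquad\langle w_i,x\rangle\ge-D\quad(i\le l),\\
\sum_j\langle\varphi_j,x\rangle+\frac1{2lD}\sum_i\big(\langle w_i,x\rangle+D\big)\le10k.
\end{gather*}
The $k+l=m-1$ functionals in the first line are coordinates on $\one^\perp$. So $\Sigma$ is a simplex with $m$ vertices. By \eqref{e:avg}, the left side of the last inequality is at most $8k+1$ on $Z$. With \eqref{e:active}, this shows that every point of $Z$ satisfies all $m$ inequalities with slack at least one.

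For small $\kappa>0$, put
\[
C=\{(\one+\kappa x)/m:x\in\Sigma\},\qquad Q=\{(\one+\kappa x_L(y))/m:y\in Y\}.
\]
The vertices of $C$ are $m$ linearly independent full-support beliefs, and $\delta(C)\to0$ as $\kappa\to0$. They form our society, and $\kappa_1>0$ by Theorem \ref{t:perron}. If $q\in Q(\sigma)$, then $q$ comes from an $L$-active pair $(\sigma,y)$, and
\[
m\,q^{\kappa\sigma}=\one+\kappa\big(x_L(y)+\sigma-\bar\sigma\one\big)+O(\kappa^2),
\]
uniformly over such pairs. Because of the slack, $q^{\kappa\sigma}\in C$ once $\kappa$ is small. By Theorem \ref{t:priors}, the planner with models $Q$ and $\tanh(\tau/2)=\kappa$ is then Paretian.

\emph{Step 4: Single models.} Take $\kappa$ small enough that, in addition, $\delta(C)\le\delta$, $\kappa_1\le1/10$, and $m\E_q|\varphi_j|\ge2\sqrt k$ for all $q\in C$ and all $j$. This is possible by \eqref{e:trivial}, and because $m\E_q|\varphi_j|\to\|\varphi_j\|_1$ uniformly.

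Let $q$ attain $\tau_1$, and let $\sigma=-\sgn\varphi_j$. Since $q^{\kappa_1\sigma}\in C$,
\[
m\E_q[\varphi_j]-\kappa_1\,m\E_q|\varphi_j|\ge-10\kappa\,(1+\kappa_1\E_q[\sigma])\ge-11\kappa.
\]
Since $q\in C$, we also have $\sum_jm\E_q[\varphi_j]\le10k\kappa$. Averaging over $j$ gives $2\sqrt k\,\kappa_1\le21\kappa$, so $\kappa/\kappa_1\ge\sqrt m/30$.

If $\sqrt m\le30$, the conclusion already follows from $\tau_*\ge\tau_1$. Otherwise $\kappa>\kappa_1$. As $\operatorname{artanh}(x)/x$ is increasing on $(0,1)$, we obtain $\tau_*/\tau_1\ge\kappa/\kappa_1\ge\sqrt m/30$.
\end{proof}

\subsection*{Proof of Theorem \ref{t:size}}

We use two published results, in which $K_0$ and $K_1$ are absolute constants.
\begin{itemize}
\item \emph{Discrepancy} (Spencer, 1985; Gluskin, 1989). For any $n\ge m$ vectors $v_i\in[-1,1]^m$, there is $\sigma\in\{-1,1\}^m$ with $|\langle v_i,\sigma\rangle|\le K_0\sqrt{m\log(2n/m)}$ for all $i$.
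\item \emph{Nets} (Blumer et al., 1989). For any finitely supported probability on $\R^m$ and any $0<\varepsilon\le1/2$, some set of at most $K_1m\varepsilon^{-1}\log(1/\varepsilon)$ support points meets every closed half-space of probability at least $\varepsilon$.
\end{itemize}

\begin{proof}[Proof of (i)]
For a belief $p$, let $\hat p$ be the probability proportional to $p/p_1$. The map $p\mapsto\hat p$ sends $C$ onto $\co\{\hat p_1,\dots,\hat p_n\}$, and $\hat p_1$ is uniform. The entries of $m\hat p_i$ lie in $[e^{-\delta},e^\delta]$. So $v_i=(m\hat p_i-\one)/(2\delta)$ belongs to $B$.

Apply the discrepancy bound to $\one,v_2,\dots,v_n$ to obtain $\sigma$. Put
\[
\alpha=K_0\sqrt{\log(2n/m)/m},\qquad\bar\sigma=\langle\sigma,\one\rangle/m,\qquad\theta(p)=\E_{\hat p}[\sigma].
\]
Then $|\bar\sigma|\le\alpha$, and $|\theta(p)-\bar\sigma|\le2\delta\alpha$ for all $p\in C$.

Suppose $\alpha\le1/6$, so that $|\theta|\le1/2$ on $C$. Let $(Q,\tau)$ be Paretian and take $q\in Q(\sigma)$. Both $q$ and $q^{\kappa\sigma}$ lie in $C$. The log-odds of the event $\{\sigma=1\}$ under $\hat p$ equal $2\operatorname{artanh}\theta(p)$. They rise by exactly $\tau$ when $p$ moves from $q$ to $q^{\kappa\sigma}$. The derivative of $\operatorname{artanh}$ is at most $4/3$ on $[-1/2,1/2]$, so
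\[
\tau\le2\cdot\tfrac43\cdot4\delta\alpha\le11\,\delta\alpha.
\]
If $\alpha>1/6$, then \eqref{e:trivial} gives $\tau\le\delta\le6\delta\alpha$. In both cases $\tau_*\le\min\{\delta,11\delta\alpha\}$.
\end{proof}

Part (ii) needs a known fact about polytopes (see Litvak et al., 2005). We include a short proof. It combines the block argument of Montgomery-Smith (1990) with the use of nets in Nasz\'odi (2019).

\begin{lemma}\label{l:cube}
There is an absolute constant $c_0>0$ such that, for all $n\ge4m$, some $n$ vectors in $\{-1,1\}^m$, not necessarily distinct, have a convex hull containing $c_0\,\omega(n,m)B$.
\end{lemma}

\begin{proof}
The hull of the vectors $y_i$ contains $rB$ if and only if $\max_i\langle y_i,a\rangle\ge r\|a\|_1$ for all $a\in\R^m$.

First take a Hadamard matrix whose order lies in $[m,2m)$, and keep $m$ of its columns. Its rows and their negatives number fewer than $4m$. Orthogonality of the columns gives $\max_i\langle y_i,a\rangle\ge\|a\|_2\ge\|a\|_1/\sqrt m$. So $r=1/\sqrt m$ is always available.

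Next let $1\le b\le m$ be an integer, and split $S$ into $b$ blocks of size at most $2m/b$. Let $y$ be uniform on $\{-1,1\}^m$, and let $a_G$ be the restriction of $a$ to a block $G$. We have $\E\langle y,a_G\rangle^4\le3\|a_G\|_2^4$. The Paley--Zygmund inequality and symmetry therefore give
\[
\Pr\big(\langle y,a_G\rangle\ge\tfrac12\|a_G\|_2\big)\ge\tfrac3{32}>\tfrac1{11}.
\]
By independence across blocks and the Cauchy--Schwarz inequality,
\[
\Pr\Big(\langle y,a\rangle\ge\sqrt{b/(8m)}\,\|a\|_1\Big)\ge11^{-b}.
\]
The net theorem yields at most $me^{K_2b}$ sign vectors that together meet all these half-spaces, where $K_2$ is absolute. They achieve $r=\sqrt{b/(8m)}$.

If $\log(n/m)<K_2$, use the first construction. Otherwise use the second with $b=\min\{m,\lfloor\log(n/m)/K_2\rfloor\}$. Repeat vectors as needed to reach $n$.
\end{proof}

\begin{proof}[Proof of (ii)]
Take $y_1,\dots,y_n$ from Lemma \ref{l:cube}. Put $r=c_0\,\omega(n,m)$ and $\varepsilon=\tanh(\delta/4)$, and let $p_i$ be proportional to $\one+\varepsilon y_i$. Each $p_i$ lies in the Hilbert ball of radius $\delta/2$ about the uniform belief. That ball is convex, so $\delta(C)\le\delta$. The cone generated by $C$ contains $\one+\varepsilon r\sigma$ for every $\sigma\in B$. Hence $\kappa_1\ge\varepsilon r$, and $\tau_1\ge2\varepsilon r\ge0.48\,\delta r$.
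\end{proof}

\subsection*{Proof of Proposition \ref{p:balls}}

\begin{proof}
The hypothesis implies $q\in C$. Any $p$ with $d(p,q)\le\tau$ has the form $qe^h/\E_q[e^h]$ with $h\in[0,\tau]^S$. Write $r_i=R(p_i\|q)$. Then
\[
R(p_i\|p)=r_i+\big(\E_q[h]-\E_{p_i}[h]\big)+\big(\log\E_q[e^h]-\E_q[h]\big).
\]
Pinsker's inequality bounds the first bracket by $\tau\sqrt{r_i/2}$. Hoeffding's lemma bounds the second by $\tau^2/8$. So
\[
R(p_i\|p)\le\big(\sqrt{r_i}+\tau/\sqrt8\big)^2\le\eta_i,
\]
and Theorem \ref{t:single}(i) applies. Taking $q$ to be the Chernoff point gives the bound on $\tau_1$.

For sharpness, take two states and one individual with a uniform reference model. Then $r^*=0$ and $\eta=\log\cosh(\tau_1/2)$, so $\tau_1/\sqrt\eta\to\sqrt8$ as $\eta\to0$. Finally, $\max_iR(p_i\|\cdot)$ is strictly convex. So $C$ is a singleton when $\eta=r^*$, and $\tau_*=0$ by \eqref{e:trivial}.
\end{proof}

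\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, I., Li, R., and Shang, Y. (2026). Misspecification-averse estimation. arXiv:2604.23176.

Bauer, F. L. (1963). Optimally scaled matrices. \emph{Numerische Mathematik}, 5.

Bernardo, A. E. and Ledoit, O. (2000). Gain, loss, and asset pricing. \emph{Journal of Political Economy}, 108.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1989). Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM}, 36.

Box, G. E. P. (1979). Robustness in the strategy of scientific model building. In \emph{Robustness in Statistics}. Academic Press.

Cerreia-Vioglio, S., Ghirardato, P., Maccheroni, F., Marinacci, M., and Siniscalchi, M. (2011). Rational preferences under ambiguity. \emph{Economic Theory}, 48.

Cerreia-Vioglio, S., Hansen, L. P., Maccheroni, F., and Marinacci, M. (2022). Making decisions under model misspecification. Working paper.

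Cerreia-Vioglio, S., Maccheroni, F., Marinacci, M., and Rustichini, A. (2015). The structure of variational preferences. \emph{Journal of Mathematical Economics}, 57.

Danan, E., Gajdos, T., Hill, B., and Tallon, J.-M. (2016). Robust social decisions. \emph{American Economic Review}, 106.

DeRobertis, L. and Hartigan, J. A. (1981). Bayesian inference using intervals of measures. \emph{Annals of Statistics}, 9.

Dong-Xuan, B. (2024). Aggregation of misspecified experts. \emph{Economic Theory}, 78.

Echenique, F. and Pourbabaee, F. (2024). Individual and collective welfare in risk sharing with many states. arXiv:2401.07337.

Genest, C. (1984). A conflict between two axioms for combining subjective distributions. \emph{Journal of the Royal Statistical Society B}, 46.

Ghirardato, P. and Siniscalchi, M. (2012). Ambiguity in the small and in the large. \emph{Econometrica}, 80.

Gluskin, E. D. (1989). Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Mathematics of the USSR-Sbornik}, 64.

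Hansen, L. P. and Sargent, T. J. (2001). Robust control and model uncertainty. \emph{American Economic Review}, 91.

Katz, L. (1953). A new status index derived from sociometric analysis. \emph{Psychometrika}, 18.

Litvak, A. E., Pajor, A., Rudelson, M., and Tomczak-Jaegermann, N. (2005). Smallest singular value of random matrices and geometry of random polytopes. \emph{Advances in Mathematics}, 195.

Montgomery-Smith, S. J. (1990). The distribution of Rademacher sums. \emph{Proceedings of the American Mathematical Society}, 109.

Mudekereza, F. (2025). Robust aggregation of preferences. arXiv preprint, first posted April 2025.

Nasz\'odi, M. (2019). Approximating a convex body by a polytope using the epsilon-net theorem. \emph{Discrete \& Computational Geometry}, 61.

Rockafellar, R. T. (1970). \emph{Convex Analysis}. Princeton University Press.

Spencer, J. (1985). Six standard deviations suffice. \emph{Transactions of the American Mathematical Society}, 289.

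Szarek, S. J. (1976). On the best constants in the Khinchin inequality. \emph{Studia Mathematica}, 58.

von Neumann, J. (1945). A model of general economic equilibrium. \emph{Review of Economic Studies}, 13.

Wasserman, L. (1992). Invariance properties of density ratio priors. \emph{Annals of Statistics}, 20.
\par}

\end{document}
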